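# Minimax Regret in Sequential Interdiction Depends on Optimality Certificates, Not on Network Size

Claude

*Autonomous unpublished manuscript*

A leader repeatedly blocks $K$ arcs of a network with unknown stochastic costs, and an informed evader then crosses it. The regret guarantees available for this problem grow polynomially with the number of arcs. We show that the relevant quantity is instead the size of a proof that an interdiction is optimal. With arbitrary path costs and a strategic evader, the minimax regret over $T$ periods on every network is $\sqrt{hT}$ up to a logarithmic factor, where $h$ is the number of paths such a proof may need. With additive costs, the number of arcs in the proof plays the same role, up to factors of the depth and a logarithm. If the evader's paths have at most $\ell$ arcs, a deterministic policy has regret bounded independently of the network. This policy does not know the network, observes only the chosen paths and their total costs, and needs no initialization phase. For fixed $K$ its regret is of order $\ell^{1+K/2}\sqrt{T\ln(\ell T)}$. Apart from the logarithm, this is optimal even for a leader who faces a myopic evader and knows all of his responses in advance.

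*Key words*: Network interdiction, Multi-armed bandits, Minimax regret, Helly number

## 1. Introduction

**Motivation and Objective.** Borrero, Sauré and Trigo (henceforth BST) introduced a bandit model of shortest-path interdiction. The leader learns random arc costs by watching an evader who always takes a path of least expected cost. BST prove an instance-dependent lower bound on regret. They also propose policies that first compute the polyhedron $\mathcal U$ of mean costs consistent with the evader's responses, and they evaluate these policies numerically.

In discussing their bound, BST observe that standard guarantees scale with the number of interdictions or of arcs. They suggest that the leader should only have to pay for the information that confirms optimality. The distinction matters because an evader's route may be tiny compared with the network that contains it. Our objective is to identify the parameter that replaces network size, and to determine whether the answer relies on the evader's myopia.

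**Model.** We keep the order of play and the benchmark of BST, but allow the evader to mislead the leader deliberately. We consider additive arc costs with semi-bandit feedback, as they do. We also consider arbitrary path costs, of which only the total is observed.

**Main contributions.** To prove that no interdiction achieves more than $v$, one exhibits paths of cost at most $v$ that cannot all be blocked. Let $h$ be the number of paths that such a certificate may require, and $\kappa$ the number of arcs it may require under additive costs. Let $L$ be the largest number of arcs in a path and $\mathcal B$ the set of interdictions. Omitting absolute constants, and under the conditions stated in the theorems, we prove the following.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Path costs, any given network | $\sqrt{hT}$ | $\sqrt{hT\ln(\lvert\mathcal B\rvert T)}$ |
| Arc costs, any given network, $T\to\infty$ | $\sqrt{\kappa T/L}$ | $\sqrt{\kappa LT\ln\lvert\mathcal B\rvert}$ |
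| Arc costs, worst network, evader uses at most $\ell$ arcs | $\ell\sqrt{(\ell/2K)^K\,T}$ | $\ell\sqrt{\binom{K+\ell}{K}KT\ln(\ell T)}$ |

Our first contribution is the network-by-network characterization in the first two rows, which concerns a strategic evader. The second is the upper bound in the last row, where the size of the network does not appear even inside a logarithm. The third is the lower bound in that row. It holds in the exact model of BST, with $\mathcal U$ given for free. Thus, for fixed $K$, myopia and knowledge of $\mathcal U$ together improve the worst-case rate by at most a logarithmic factor.

**Organization of the manuscript.** Section 2 reviews related work and Section 3 states the model. Section 4 gives the lower bounds and Section 5 the policies. Section 6 estimates $\kappa$ on two classes of networks, and Section 7 concludes. Proofs are in Appendix A.

**Notation.** The network is directed, may have parallel arcs, and has arc set $A$ with $m=|A|$. Its origin–destination paths form the set $\mathcal P$, and $\mathcal P(B)$ contains those that avoid $B\subseteq A$. For $K\ge1$, let $\mathcal B=\{B\subseteq A:|B|\le K\}$, so that $\ln|\mathcal B|\le K\ln(m+1)$. We assume $\mathcal P(B)\ne\emptyset$ for all $B\in\mathcal B$. We write $w(S)=\sum_{a\in S}w_a$, $x^+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$.

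## 2. Literature Review

**Network Interdiction.** Families of short paths that cannot be blocked underlie the covering decomposition of Israeli and Wood (2002). Sequential interdiction with unknown deterministic costs was studied by Borrero et al. (2016, 2019), and with strategic evaders by Ketkov and Prokopyev (2020). BST treat stochastic costs. We know of no earlier matching minimax bounds for their problem. Our hard network for myopic evaders is a many-branch version of the fractal that Fluschnik et al. (2018) use for kernelization lower bounds.

**Multi-armed bandit.** Our criterion is the pure-strategy maximin regret of Ito et al. (2026), whose worst-case bound for matrix games gives $O(\sqrt{|\mathcal B|T})$ here. Arc-level optimism, analyzed as in Kveton et al. (2015), gives order $\sqrt{\ell mT\ln T}$. Both bounds grow polynomially with $m$. Appel and Kosoy (2025) bound maximin regret in a general framework through a decision-estimation coefficient, which has to be evaluated separately for each problem. Their estimator, like our first policy, lets hypotheses place bets.

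We borrow the preference for optimistic hypotheses from Zhang (2022) and the indexing of experts by time from Ben-David et al. (2009). Our lower bounds use the change of measure of Auer et al. (2002). Theorem 5 uses the information-theoretic method of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019).

**Helly numbers.** The parameter $h$ is a dual Helly number in the sense of Bousquet et al. (2020). Such numbers control noiseless learning from equivalence queries (Balcázar et al. 2002, Hanneke et al. 2021), and Lemma 1 is the standard argument from that literature. There, each counterexample refutes hypotheses outright. Here a path need not refute anything: its cost is noisy, it may never recur, and it may be a decoy. The value against which it should be compared is also unknown.

## 3. Model formulation

In period $t\in[T]$ the leader chooses $B^t\in\mathcal B$. The evader sees $B^t$ and traverses $S^t\in\mathcal P(B^t)$, and the leader observes $S^t$. We write $r(S)$ for the expected cost of $S$ and consider two cost structures.

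* **Path costs.** Each path $S$ has an unknown distribution on $[0,1]$ with mean $r(S)$. The leader observes a fresh draw $X^t$ from the distribution of $S^t$.
* **Arc costs.** The vectors $\boldsymbol c^t$ are i.i.d., with an unknown joint distribution on $[c_0,c_0+1]^A$ and mean $\mu\ge0$. The constant $c_0\in[-\frac12,0]$ is known. Here $r(S)=\mu(S)$, and the leader observes $c^t_a$ for $a\in S^t$.

**The evader's response.** A *strategic* evader may use any rule that depends on the cost distribution, the leader's policy, the past and $B^t$. As in BST, he does not see the current cost realization. The *myopic* evader of BST is the special case that minimizes $r$ over $\mathcal P(B^t)$.

**The interdictor's decision.** Let
$$v=\max_{B\in\mathcal B}\ \min_{S\in\mathcal P(B)}r(S),$$
and let $B^*$ attain the maximum. An informed leader can secure $v$ in each period, and the evader can prevent her from getting more. The regret of a policy is
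$$Tv-\mathbb E\sum_{t=1}^T r(S^t).$$
We denote by $\mathcal R_{\rm path}(T)$ and $\mathcal R_{\rm arc}(T)$ the infimum, over randomized policies, of the worst regret over cost distributions and strategic evaders.

**Certificates.** A family $\mathcal Q\subseteq\mathcal P$ is *unblockable* if it meets $\mathcal P(B)$ for every $B\in\mathcal B$. Define
$$h=\max\{|\mathcal Q|:\mathcal Q\text{ is an inclusion-minimal unblockable family}\}.$$
Since $K\ge1$, we have $h\ge2$.

For $w\in\mathbb R^A_+$, let $v(w)$ be the value of $v$ when $r(S)=w(S)$. A set $H\subseteq A$ *certifies* $w$ if every $B\in\mathcal B$ is avoided by a path $S\subseteq H$ with $w(S)\le v(w)$. Define
$$\kappa=\max_{w\ge0}\ \min\{|H|:H\text{ certifies }w\}.$$
Both numbers depend only on the network and $K$, and $\kappa\le\min\{m,Lh\}$.

We use the following theorem of Bollobás (1965). *If $|S_i|\le\ell$ and $|B_i|\le K$ for $i\in[n]$, and $S_i\cap B_j=\emptyset$ exactly when $i=j$, then $n\le\binom{K+\ell}{K}$.* In a minimal unblockable family, each member $S_i$ has an interdiction $B_i$ that meets all the other members, and therefore misses $S_i$. Hence
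$$\text{a minimal unblockable family of sets of size at most }\ell\text{ has at most }\tbinom{K+\ell}{K}\text{ members.}\tag{1}$$

**Example 1.** Take $L$ stages in series, each with parallel arcs numbered $0,\dots,n$, where $n\ge K$. The $K+1$ cheapest arcs of each stage certify any $w$, so $\kappa\le(K+1)L$.

The paths whose arc numbers sum to at most $K$ form an unblockable family, as the evader can take the lowest open arc in each stage. A path whose numbers sum to exactly $K$ is the only member left open when all lower-numbered arcs are blocked. It therefore lies in every unblockable subfamily. Thus $\binom{K+L-1}{K}\le h\le\binom{K+L}{K}$, however large $n$ is. ■

## 4. Limits on Achievable Performance

A strategic evader can confine himself to one certificate. The leader must then find out which of its elements is slightly more expensive than it appears.

**Theorem 1.** *For every network and budget, the following hold.*

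*(i) If $T\ge h$, then $\mathcal R_{\rm path}(T)\ge\frac1{32}\sqrt{hT}$.*

*(ii) Suppose $\kappa\ge2L$. Suppose also that $c_0=-\frac12$, or that $c_0=0$ and all paths have the same number of arcs. Then $\mathcal R_{\rm arc}(T)\ge\frac1{32}\sqrt{\kappa T/L}$ for all sufficiently large $T$.*

A myopic evader reveals exact comparisons between paths, and BST show that these sometimes make the regret bounded. The next result shows that they can also be useless, even when the certificate is exponentially large in $K$.

**Theorem 2.** *Let $\ell>2K$ and $T\ge\lceil\ell/2K\rceil^K$. There are an acyclic series-parallel network and a family of distributions with Bernoulli arc costs such that, against a myopic evader:*

*(i) every response is unique and has at most $\ell$ arcs;*

*(ii) the responses, and hence $\mathcal U$, are the same for all distributions in the family;*

*(iii) every policy has regret at least $\frac{\ell}{64}\sqrt{(\ell/2K)^K\,T}$ for some distribution in the family.*

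*If costs must also be independent across arcs, the same holds with $\sqrt\ell/64$ in place of $\ell/64$.*

## 5. Certificate-Based Policies

A strategic evader can rotate among many similar arcs, so that no arc-level confidence interval shrinks quickly. Our policies therefore learn about the optimal interdiction directly.

### 5.1. A central interdiction policy

**Lemma 1.** *For every measure $\omega$ on $\mathcal B$ with total mass $M\in(0,\infty)$, there is $B\in\mathcal B$ such that*
$$\omega\{B':S\cap B'=\emptyset\}\ge M/h\qquad\text{for all }S\in\mathcal P(B).$$

We call such a $B$ a *center* of $\omega$. Whatever the evader does against a center, his path tests at least a $1/h$ share of the candidate interdictions.

An *expert* is a pair $e=(B_e,u_e)$ in $\mathcal B\times\{0,\frac1T,\dots,1\}$. It claims that every path avoiding $B_e$ has mean cost at least $u_e$. When the evader's path avoids $B_e$, the expert bets on this claim. Experts also receive a subsidy proportional to $u_e$, so that cautious claims do not prevail.

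**Algorithm 1** (Central interdiction, with parameter $\varepsilon\in(0,1]$)

Set $\eta=\varepsilon/(2h)$ and $W_e=1$ for all $e$. For $t=1,\dots,T$:

1. Set $p_e=W_e/\sum_fW_f$, $\ y=\sum_ep_eu_e-\varepsilon$ and $g_e=(u_e-y)^+$.
2. Implement a center $B^t$ of the measure that puts mass $p_eg_e$ at $B_e$ for each $e$.
3. Observe $S^t$ and $X^t$. Set $I_e=\mathbf 1\{S^t\cap B_e=\emptyset\}$ and $\alpha_e=\eta\,g_eI_e\big/\sum_fp_fg_fI_f$.
4. Multiply $W_e$ by $\exp\big(\eta u_e+\alpha_e(X^t-u_e)\big)$.

**Theorem 3.** *Let $\Lambda=\ln(|\mathcal B|(T+1))$ and $\varepsilon=\min\{1,\sqrt{h\Lambda/T}\}$. For all path costs and all strategic evaders, Algorithm 1 has regret at most $1+4\sqrt{h\Lambda T}$.*

With Theorem 1(i), this determines $\mathcal R_{\rm path}(T)$ on every network within a factor $O(\sqrt\Lambda)$.

### 5.2. A policy for unknown networks

An expert can name an arc by saying when, and in which position, the evader used it. This removes the remaining dependence on the network.

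**Theorem 4.** *There is a deterministic policy, depending only on $K$, $\ell$ and $T$, with the following guarantee. On every network, for all path costs, and against every strategic evader whose paths have at most $\ell$ arcs, its regret is at most*
$$1+4\sqrt{\tbinom{K+\ell}{K}(K+1)\,T\ln(6\ell T)}.$$
*For arc costs in $[0,1]$, the same policy, given only $S^t$ and $X^t=\boldsymbol c^t(S^t)/\ell$, has regret at most $\ell$ times this bound.*

Combining Theorems 2 and 4 gives the worst-case rate in the model of BST.

**Corollary 1.** *Fix $K$, and let $\ell>2K$ and $T\ge\ell^K$. Consider arc costs in $[0,1]$ and evaders whose paths have at most $\ell$ arcs. The supremum over networks of the minimax regret lies between*
$$\Omega\big(\ell^{1+K/2}\sqrt T\big)\quad\text{and}\quad O\big(\ell^{1+K/2}\sqrt{T\ln(\ell T)}\big),$$
*with constants depending only on $K$. This holds for myopic and for strategic evaders.*

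**Remark 1.** The proofs of Theorems 1(i), 3 and 4 never use that the members of $\mathcal P$ are paths. They apply equally when the follower selects a matching, a tree or a set of facilities. For path costs, Example 1 and Theorem 1(i) show that the binomial coefficient in Theorem 4 is nearly attained for all $K$ and $\ell$. ■

### 5.3. Exploiting additive costs

Example 1 shows that $\kappa$ can be exponentially smaller than $h$. With semi-bandit feedback, the leader can take advantage of this.

**Theorem 5.** *For every network and budget,*
$$\mathcal R_{\rm arc}(T)\le\sqrt{8\kappa LT\ln|\mathcal B|}+O\big(T^{1/4}\ln^2T\big),$$
*where the implied constant is polynomial in $m$.*

The proof analyzes a variant of Bayes-UCB for an arbitrary prior and then applies the minimax theorem. The bonus of arc $a$ is proportional to the posterior variance of $\mathbb E[\mu_a\mid B^*]$. An arc thus attracts exploration only insofar as it bears on the optimal interdiction. The main difficulty is selection bias, since the evader knows $\mu$ when he decides which arcs to reveal.

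## 6. Certificate Sizes in Structured Networks

Example 1 might suggest that $\kappa$ is always polynomial in $K$ and $L$. This is true for series-parallel networks and false for general acyclic ones.

**Proposition 1.** *(i) Every two-terminal series-parallel network has $\kappa\le(K+1)L$.*

*(ii) For all integers $j,n\ge1$ and $K=3^j-1$, there is an acyclic network with $L\le2nj+1$ and $\kappa\ge n^j$.*

By Theorem 5, the leading term of the regret on series-parallel networks is $O(KL\sqrt{T\ln m})$. This is consistent with Theorem 2, whose network contains very long paths that a myopic evader never uses. By Theorem 1(ii), with $c_0=-\frac12$, no bound of the form $\mathrm{poly}(K,L)\sqrt T$ holds on all acyclic networks.

## 7. Conclusions

The statistical cost of learning to interdict is set by the size of an optimality certificate. It remains bounded as the network grows, provided that the budget and the length of the evader's paths do. For a fixed budget, a deceptive evader is essentially no harder in the worst case than a myopic one.

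Several questions remain open. For arc costs on a given network, our bounds are asymptotic and differ by a factor $O(L\sqrt{\ln|\mathcal B|})$. The largest $\kappa$ among acyclic networks of depth $L$ lies between the quasi-polynomial bound of Proposition 1 and $L\binom{K+L}{K}$. Finally, our guarantees concern information only. Computing a center may take exponential time, and the minimax policy of Theorem 5 is not explicit.

## References

Appel, A. and Kosoy, V. (2025), 'Regret bounds for robust online decision making', arXiv:2504.06820.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002), 'The nonstochastic multiarmed bandit problem', *SIAM Journal on Computing* **32**(1), 48–77.

Balcázar, J. L., Castro, J., Guijarro, D. and Simon, H.-U. (2002), 'The consistency dimension and distribution-dependent learning from queries', *Theoretical Computer Science* **288**(2), 197–215.

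Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009), 'Agnostic online learning', *Conference on Learning Theory*.

Bollobás, B. (1965), 'On generalized graphs', *Acta Mathematica Academiae Scientiarum Hungaricae* **16**, 447–452.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2019), 'Sequential interdiction with incomplete information and learning', *Operations Research* **67**(1), 72–89.

Borrero, J. S., Sauré, D. and Trigo, N., 'Optimal sequential stochastic shortest path interdiction', manuscript.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020), 'Proper learning, Helly number, and an optimal SVM bound', arXiv:2005.11818.

Fluschnik, T., Hermelin, D., Nichterlein, A. and Niedermeier, R. (2018), 'Fractals for kernelization lower bounds', *SIAM Journal on Discrete Mathematics* **32**(1), 656–681.

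Hanneke, S., Livni, R. and Moran, S. (2021), 'Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games', arXiv:2102.01646.

Israeli, E. and Wood, R. K. (2002), 'Shortest-path network interdiction', *Networks* **40**(2), 97–111.

Ito, S., Luo, H., Maiti, A., Tsuchiya, T. and Wu, Y. (2026), 'Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret', arXiv:2602.06348.

Ketkov, S. S. and Prokopyev, O. A. (2020), 'On greedy and strategic evaders in sequential interdiction settings with incomplete information', *Omega* **92**, 102161.

Kveton, B., Wen, Z., Ashkan, A. and Szepesvári, C. (2015), 'Tight regret bounds for stochastic combinatorial semi-bandits', *Artificial Intelligence and Statistics*.

Lattimore, T. and Szepesvári, C. (2019), 'An information-theoretic approach to minimax regret in partial monitoring', arXiv:1902.00470.

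Russo, D. and Van Roy, B. (2016), 'An information-theoretic analysis of Thompson sampling', *Journal of Machine Learning Research* **17**(68), 1–30.

Zhang, T. (2022), 'Feel-good Thompson sampling for contextual bandits and reinforcement learning', *SIAM Journal on Mathematics of Data Science* **4**(2), 834–857.

## Appendix A: Proofs of main results

The lower bounds share one step. Recall that the Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))$. This is at most $8(p-p')^2$ when $p'\in[\frac14,\frac34]$.

**Lemma 2.** *Fix a policy and instances $0$ and $i$ in which the evader's path is the same function of $B^t$. Suppose that the observation laws coincide except on a designated set of paths, where their divergence is at most $q/(8T)$ for some $q\ge2$. Let $N_i$ count the periods in which a designated path is used. If $\mathbb E_0N_i\le T/q$, then $\mathbb E_i[T-N_i]\ge T/4$.*

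*Proof.* By the chain rule, the divergence between the two laws of the history is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\mathbb E_iN_i\le T/2+T/4$. ■

**Proof of Theorem 1.** *(i)* Let $\{S_1,\dots,S_h\}$ be a minimal unblockable family, and set $\varepsilon=\frac18\sqrt{h/T}$. The evader always takes the open $S_j$ of lowest index. In instance $0$, each $S_j$ has a Bernoulli$(\frac12)$ cost and all other paths cost $1$. Instance $i$ raises the mean of $S_i$ to $\frac12+\varepsilon$.

Some interdiction meets every $S_j$ with $j\ne i$, so $v=\frac12+\varepsilon$ in instance $i$. The regret there is $\varepsilon\,\mathbb E_i[T-N_i]$, where $N_i$ counts the uses of $S_i$. Some $i$ has $\mathbb E_0N_i\le T/h$. Lemma 2 with $q=h$ gives regret at least $\varepsilon T/4$, as claimed.

*(ii)* First let $c_0=-\frac12$. Choose $w$ whose smallest certificate $H$ has $\kappa$ arcs, and scale it so that $v_0:=v(w)\le\frac18$. Let $\mathcal W$ be the set of $x\in\mathbb R^H$ such that $x\ge w$ on $H$ and every $B\in\mathcal B$ is avoided by a path $S\subseteq H$ with $x(S)\le v_0$. This set is nonempty and closed. Its members satisfy $x_e\le v_0$ for all $e$, since otherwise $H\setminus\{e\}$ would certify $w$. We may therefore choose $x\in\mathcal W$ with maximum coordinate sum.

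Set $\varepsilon=\frac18\sqrt{\kappa/(LT)}$. Take $T$ so large that $\varepsilon\le\frac18$ and $\varepsilon$ is smaller than every nonzero value of $|x(S)-v_0|$. For $e\in H$, raising $x_e$ by $\varepsilon$ takes us outside $\mathcal W$. So there is $B_e\in\mathcal B$ such that every path in $H$ avoiding $B_e$ satisfies
$$x(S)+\varepsilon\mathbf 1\{e\in S\}>v_0.$$
By the choice of $\varepsilon$, the left side is then at least $v_0+\varepsilon$.

In instance $0$, costs are independent and equal to $\pm\frac12$, with means $x$ on $H$ and $\frac14$ elsewhere. Instance $e$ raises the mean of $e$ by $\varepsilon$. Paths that leave $H$ cost at least $\frac14\ge v_0+\varepsilon$, so $B_e$ shows that $v\ge v_0+\varepsilon$ in instance $e$.

In all instances, let the evader answer each $B$ with a fixed path $S\subseteq H$ satisfying $x(S)\le v_0$. The regret in instance $e$ is at least $\varepsilon\,\mathbb E_e[T-N_e]$, where $N_e$ counts the uses of $e$. Since $\sum_eN_e\le LT$, Lemma 2 applies to some $e$ with $q=\kappa/L$. The regret is again at least $\varepsilon T/4$.

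If all paths have the same number of arcs, adding $\frac12$ to every cost leaves the regret unchanged. This covers $c_0=0$. ■

**Proof of Theorem 2.** Set $b=\lceil\ell/2K\rceil\ge2$, $n=b^K$ and $\ell'=\ell-(b-1)K$. Then $\ell'>\ell/2$, and so $\ell'\ge\lceil\ell/2\rceil\ge b$.

*The network.* Start with nodes $0,\dots,n$, with origin $0$ and destination $n$. For each $j\in[K]$, divide $[0,n]$ into $b^j$ equal intervals, called *blocks*. Each block has an arc, its *highway*, from its left end to its right end. Each unit block $[i-1,i]$ also has a *detour* $D_i$, a path of $\ell'$ arcs through new nodes. Let $B_i$ consist of the $K$ highways of the blocks containing $[i-1,i]$.

*The responses.* Suppose that highways have mean $\frac12$ and detour arcs have mean at least $\frac12$. Given $B\in\mathcal B$, call a block *closed* if $B$ contains its highway and those of all blocks containing it. A unit block $[i-1,i]$ is closed exactly when $B=B_i$.

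Let $S(B)$ use the highway of each maximal non-closed block, and the detour of the closed unit block if there is one. This path avoids $B$. Any other path in $\mathcal P(B)$ also visits the endpoints of these blocks, and replaces at least one of the highways by two or more arcs. Hence $S(B)$ is the unique shortest path for all the means under consideration. This proves (ii) for the instances below.

There are $b$ top-level blocks, and each closed non-unit block is replaced by its $b$ children. If $B$ is none of the $B_i$, then $S(B)$ consists of at most $b+(b-1)K\le\ell$ highways. The path $S(B_i)$ consists of $(b-1)K$ highways and $D_i$, which makes exactly $\ell$ arcs. This proves (i).

*The instances.* In instance $0$ all costs are Bernoulli$(\frac12)$. The arcs of a detour share a single draw, and all other draws are independent. Instance $i$ raises the mean on $D_i$ by $\varepsilon=\frac18\sqrt{n/T}$.

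In instance $i$, action $B_i$ earns $\ell/2+\ell'\varepsilon$, and every other action earns at most $\ell/2$. Only $B_i$ makes the evader use $D_i$. Some $B_i$ is played at most $T/n$ times in expectation in instance $0$. Lemma 2 with $q=n$ gives regret at least $\ell'\varepsilon T/4\ge\frac{\ell}{64}\sqrt{nT}$, which proves (iii).

For independent arcs, take $\varepsilon=\frac18\sqrt{n/(\ell'T)}$. A traversal of $D_i$ has divergence at most $8\ell'\varepsilon^2=n/(8T)$. The regret is then at least $\ell'\varepsilon T/4=\frac1{32}\sqrt{\ell'nT}$. ■

**Proof of Lemma 1.** Let $\mathcal Q$ contain the paths $S$ with $\omega\{B':S\cap B'=\emptyset\}<M/h$. If $\mathcal Q$ were unblockable, it would have an unblockable subfamily of at most $h$ paths. Every $B'$ misses one of these, so $M<h\cdot M/h$, a contradiction. Hence some $B\in\mathcal B$ meets every path in $\mathcal Q$, and this $B$ is a center. ■

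**Proof of Theorem 3.** The regret is at most $T$, so we may assume $h\Lambda\le T$. Fix a period. We have $\sum_ep_eg_e\ge\sum_ep_e(u_e-y)=\varepsilon$. Since $B^t$ is a center, $\sum_ep_eg_eI_e\ge\varepsilon/h=2\eta$. Therefore
$$0\le\alpha_e\le g_e/2\le1,\qquad\sum_ep_e\alpha_e=\eta .$$

Let $z^t_e=\eta u_e+\alpha_e(X^t-u_e)$. Then $z^t_e\le\eta u_e+\alpha_e(1-u_e)\le1$, and
$$(z^t_e)^2\le2\eta^2+2\alpha_e^2\le2\eta^2+\alpha_eg_e .$$
Whenever $\alpha_e>0$ we have $u_e=y+g_e$. Thus $z^t_e=\eta u_e+\alpha_e(X^t-y)-\alpha_eg_e$, and the terms $\alpha_eg_e$ cancel in $z^t_e+(z^t_e)^2$. Using $\exp(z)\le1+z+z^2$ for $z\le1$, we obtain
$$\sum_ep_e\exp(z^t_e)\le1+\eta(y+\varepsilon)+\eta(X^t-y)+2\eta^2\le\exp\big(\eta(X^t+2\varepsilon)\big).$$
The left side is the factor by which the total weight changes. Multiplying over periods shows that, on every sample path and for every expert $e$,
$$\sum_{t=1}^Tz^t_e\le\ln(\text{number of experts})+\eta\sum_{t=1}^TX^t+2\eta\varepsilon T.\tag{2}$$

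Take $e=(B^*,u^*)$ with $u^*=\lfloor vT\rfloor/T$. Its stake $\alpha_e$ is fixed before $X^t$ is drawn. The stake vanishes unless $S^t$ avoids $B^*$, in which case $r(S^t)\ge v\ge u^*$. Hence $\mathbb Ez^t_e\ge\eta u^*$. Taking expectations in (2) and dividing by $\eta$ bounds the regret by
$$1+2h\Lambda/\varepsilon+2\varepsilon T=1+4\sqrt{h\Lambda T}.\qquad■$$

**Proof of Theorem 4.** Run Algorithm 1 with $\binom{K+\ell}{K}$ in place of $h$, with $\Lambda=(K+1)\ln(6\ell T)$, and with two changes.

First, an expert is now a pair $(J,u)$, where $J\subseteq[T]\times[\ell]$, $|J|\le K$ and $u\in\{0,\frac1T,\dots,1\}$. In period $t$, its set $B_e$ contains the $j$-th arc of $S^s$ for each $(s,j)\in J$ with $s<t$, whenever that arc exists. There are at most $(\ell T+1)^{K+1}$ experts.

Second, let $A^t$ be the set of arcs seen before period $t$. Compute the center in an auxiliary game whose actions are the subsets of $A^t$ of size at most $K$, and whose paths are all subsets of $A^t$ of size at most $\ell$. By (1), the proof of Lemma 1 applies to this game with the constant $\binom{K+\ell}{K}$.

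The set $S^t\cap A^t$ is an auxiliary path that avoids $B^t$, and it avoids the same experts' sets as $S^t$ does. So $\sum_ep_eg_eI_e\ge2\eta$ as before, and (2) holds on every sample path.

Apply (2) to $(J^*,u^*)$, where $J^*$ records the first appearance of each arc of $B^*$ that ever appears. Although $J^*$ depends on the future, this expert's set in period $t$ is $B^*\cap A^t$. Its stake is therefore determined before $X^t$ is drawn.

A positive stake on a path that meets $B^*$ requires a new arc of $B^*$ to appear. This happens in at most $K$ periods, and each such bet loses at most $1$. All other bets have nonnegative conditional mean. Hence $\mathbb E\sum_tz^t_e\ge\eta u^*T-K$. Since $(K+1)\ln(\ell T+1)+K\le\Lambda$, the previous proof gives the stated bound.

That proof uses only that $X^t$ and $v$ lie in $[0,1]$, and that paths avoiding $B^*$ have mean at least $v$. For arc costs in $[0,1]$, the evader can answer $B^*$ with at most $\ell$ arcs, so $v\le\ell$. These facts therefore hold after all costs are divided by $\ell$. ■

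**Proof of Theorem 5.** Assume $T\ge2$, and note that $\mu\in[0,1]^A$.

*Step 1: Reduction to a Bayesian problem.* The leader replaces each observed cost by a bit $Y^t_a$ that equals $1$ with probability $c^t_a-c_0$. The mean of this bit is $\theta_a=\mu_a-c_0$. There are finitely many deterministic policies based on the observations $O^t=(S^t,(Y^t_a)_{a\in S^t})$. By the minimax theorem, it suffices to bound the optimal Bayesian regret for every finitely supported prior on pairs consisting of a cost distribution and an evader rule.

We may assume that each $\mu_a$ is a multiple of $T^{-2}$. Indeed, round $\mu_a$ down and turn ones into zeros independently to produce the rounded mean, while the evader follows his original rule. The leader's history changes with probability at most $m/T$, so the regret of any policy changes by $O(mL)$. The entropy of $\mu$ is now at most $m\ln(T^2+1)$.

Set $n_0=\lceil T^{1/4}\rceil$ and $\rho^2=2\ln T/n_0$. Call an arc *mature* in period $t$ if it has already been observed $n_0$ times. Let $\Omega_t$ be the event that, for every mature arc, $\theta_a$ is within $\rho/2$ of the average of its first $n_0$ bits. These events decrease in $t$. Paths are chosen before the current bits are drawn, so Hoeffding's inequality gives $\mathbb P(\Omega_t^c)\le2m/T$.

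Let $\mathcal G_t$ be generated by $O^1,\dots,O^{t-1}$ and $\Omega_1,\dots,\Omega_t$. For a function $V$ of $\mu$, let $\mathcal I_t(V)$ be the mutual information between $V$ and $O^t$ under the conditional law given $\mathcal G_t$. Since $\mathcal G_{t+1}$ contains $\mathcal G_t$ and $O^t$, the chain rule gives
$$\sum_t\mathbb E\,\mathcal I_t(V)\le\text{entropy of }V.\tag{3}$$
On $\Omega_t$, the conditional law given $\mathcal G_t$ is a function of the observed history. The policy always uses that law, and acts arbitrarily if it is undefined. Expectations in Steps 2 and 3 refer to this law.

*Step 2: The policy.* Let $Z$ be an optimal interdiction for $\mu$, selected by a fixed rule. Define
$$\nu_a=\mathbb E\mu_a,\qquad\xi_a=\mathbb E[\mu_a\mid Z]-\nu_a,\qquad\sigma_a^2=\mathbb E\xi_a^2 .$$
For a parameter $\gamma>0$, put $w_a=\nu_a+\gamma\sigma_a^2$ on mature arcs and $w_a=1$ on the others. Implement an optimal interdiction for $w$, so that $w(S^t)\ge v(w)$.

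Let $H$ certify $w$, with $|H|\le\kappa$. For each $B$, fix a path $S_B\subseteq H$ that avoids $B$ and has $w(S_B)\le v(w)$. Since $v(\mu)\le\mu(S_Z)$,
$$\mathbb E\,v(\mu)\le\mathbb E\sum_{a\in S_Z}(\nu_a+\xi_a)\le v(w)+\sum_{a\in H}\mathbb E(\nu_a+\xi_a-w_a)^+\le v(w)+\frac{\kappa}{4\gamma}.$$
In the last step, immature arcs and arcs with $\sigma_a=0$ contribute nothing. For the others we used $(x-c)^+\le x^2/(4c)$ with $c=\gamma\sigma_a^2$. The regret of the period is therefore at most
$$\frac{\kappa}{4\gamma}+\sum_{a\in A}\mathbb E\big[\mathbf 1\{a\in S^t\}(w_a-\mu_a)\big].\tag{4}$$

*Step 3: Selection bias.* For a function $V$ of $\mu$, define
$$D_a(V)=\mathbb E\sum_{y\in\{0,1\}}\Big(\sqrt{\mathbb P(a\in S^t,Y^t_a=y\mid V)}-\sqrt{\mathbb P(a\in S^t,Y^t_a=y)}\Big)^2 .$$
Merging outcomes cannot increase the squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$. Each outcome of $O^t$ involves at most $L$ arcs, and the squared Hellinger distance is at most the Kullback–Leibler divergence. Hence
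$$\sum_aD_a(V)\le L\,\mathcal I_t(V).\tag{5}$$

For $q,q'\ge0$ and $\theta,\theta'\in[0,1]$, let $d^2$ be the squared Hellinger distance between $(q\theta,q(1-\theta))$ and $(q'\theta',q'(1-\theta'))$. It equals $(\sqrt q-\sqrt{q'})^2$ plus $\sqrt{qq'}$ times the squared Hellinger distance between the two Bernoulli laws. The latter distance is at least $(\theta-\theta')^2$. It follows that
$$(\sqrt q-\sqrt{q'})^2\le d^2,\qquad(\sqrt q+\sqrt{q'})^2(\theta-\theta')^2\le4d^2.\tag{6}$$

Fix a mature arc and drop its index. Let $q=\mathbb P(a\in S^t\mid\mu)$ and $\bar q=\mathbb Eq$. We may assume $\bar q>0$. The arc's term in (4) equals $\gamma\bar q\sigma^2-\mathrm{Cov}(q,\theta)$. Since the evader does not see the current bit, $\mathbb P(a\in S^t,Y^t_a=1\mid\mu)=q\theta$. Set $\bar\theta=\mathbb E[q\theta]/\bar q$. Factoring $q-\bar q$ and applying (6) gives
$$|\mathrm{Cov}(q,\theta)|=\big|\mathbb E[(q-\bar q)(\theta-\bar\theta)]\big|\le2D(\mu).\tag{7}$$

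Next, let $q_Z=\mathbb E[q\mid Z]$, $\phi_Z=\mathbb E[\theta\mid Z]$ and $\theta_Z=\mathbb E[q\theta\mid Z]/q_Z$, with $\theta_Z=\bar\theta$ if $q_Z=0$. Then
$$\sigma^2=\mathrm{Var}(\phi_Z)\le2\,\mathbb E(\theta_Z-\bar\theta)^2+2\,\mathbb E(\phi_Z-\theta_Z)^2 .$$
By (6), $\bar q\,\mathbb E(\theta_Z-\bar\theta)^2\le4D(Z)$. For the second term, use the identities
$$\bar q(\phi_Z-\theta_Z)=\mathbb E[(\bar q-q)(\theta-\theta_Z)\mid Z],\qquad q_Z(\phi_Z-\theta_Z)=\mathbb E[(\bar q-q)(\theta-\phi_Z)\mid Z].$$
On $\Omega_t$, the values $\theta$, $\theta_Z$ and $\phi_Z$ lie in one interval of length $\rho$. Put $Q=\max\{\bar q,q_Z\}$, so that $\mathbb E[(\sqrt q+\sqrt{\bar q})^2\mid Z]\le4Q$. By the Cauchy–Schwarz inequality,
$$Q\,|\phi_Z-\theta_Z|\le\rho\,\mathbb E\big[|q-\bar q|\mid Z\big]\le2\rho\sqrt{Q\;\mathbb E\big[(\sqrt q-\sqrt{\bar q})^2\mid Z\big]}.$$
Squaring, and using $\bar q\le Q$ and (6), gives $\bar q\,\mathbb E(\phi_Z-\theta_Z)^2\le4\rho^2D(\mu)$. Thus
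$$\bar q\sigma^2\le8D(Z)+8\rho^2D(\mu).\tag{8}$$

*Step 4: Summation.* Over the whole horizon, immature arcs contribute at most $mn_0$ to (4). Periods in which $\Omega_t$ fails contribute at most $2mL$ to the expected regret. Combining (3), (4), (5), (7) and (8), the Bayesian regret is at most
$$\frac{\kappa T}{4\gamma}+8\gamma L\ln|\mathcal B|+(8\gamma\rho^2+2)Lm\ln(T^2+1)+mn_0+O(mL).$$
Choose $\gamma=\sqrt{\kappa T/(32L\ln|\mathcal B|)}$. The first two terms sum to $\sqrt{8\kappa LT\ln|\mathcal B|}$. Since $\gamma\rho^2=O(\sqrt m\,T^{1/4}\ln T)$, the remaining terms have the stated order. ■

**Proof of Proposition 1.** *(i)* Fix $w$. Let $v_j$ be the interdiction value with budget $j$, which may be infinite. Let $C(x)$ be the least number of arcs that meet all paths of cost at most $x$. Then $v_j\le x$ exactly when $C(x)>j$. So a subnetwork preserves $v_0,\dots,v_{k-1}$ exactly when it preserves the function $\min\{C,k\}$. We show by induction on the network that, for every $k\ge0$, some such subnetwork has at most $kL$ arcs. This is clear for a single arc.

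In a series composition, $v_j=\max_{j_1+j_2=j}(v^1_{j_1}+v^2_{j_2})$. Applying the claim with the same $k$ to both parts uses at most $k(L_1+L_2)=kL$ arcs.

In a parallel composition, $C=C_1+C_2$, where both summands are nondecreasing and integer-valued. List their unit increments in order of $x$, and let $k_i$ count those among the first $k$ that belong to $C_i$. Then $\min\{C_1,k_1\}+\min\{C_2,k_2\}=\min\{C,k\}$. Applying the claim to part $i$ with $k_i$ uses at most $(k_1+k_2)L\le kL$ arcs.

Taking $k=K+1$ yields a certificate.

*(ii)* Given costs and a threshold, call a path *short* if its cost does not exceed the threshold. A *cut* is a set of arcs that meets all short paths. An arc is *critical* if it lies in a minimum cut.

Let $G'$ be acyclic, with minimum cut size $k$ and threshold $\tau'$, scaled so that $\tau'<1$. We build a network $G$ with threshold $\tau=n+1+\tau'$. Take a chain of nodes $x_0,\dots,x_n=y_0,\dots,y_n$, with origin $x_0$ and destination $y_n$. Join $x_{p-1}$ to $x_p$ by a bundle $U_p$ of $k$ parallel arcs of cost zero. Join $y_{p-1}$ to $y_p$ by a similar bundle $V_p$. Add the following links, each consisting of $3k+1$ parallel arcs:

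* a *bypass* from $x_0$ to $x_p$, of cost $p$, for $p\in[n]$;
* a *jump* from $x_p$ to $y_p$, of cost $\tau$, for $p=0,\dots,n$;
* an *entrance* from $y_{p-1}$ to the origin of a copy $G'_p$ of $G'$, of cost $n+1-p$, for $p\in[n]$.

Every copy has destination $y_n$. The short paths that use a jump are exactly those of the form
$$J_p=(U_1,\dots,U_p,\text{ jump},\,V_{p+1},\dots,V_n),\qquad p=0,\dots,n.$$

Let $C'$ be a minimum cut of $G'_p$. We claim that $U_p\cup V_p\cup C'$ is a cut of $G$. It meets every $J_i$. A path without jumps that avoids $U_p$ and $V_p$ must take a bypass of cost $\delta\ge p$ and enter a copy $i\le p$. Its cost outside the copy is $n+1+\delta-i$. It is therefore short only if $\delta=i=p$ and its part in $G'_p$ is short, in which case it meets $C'$.

Conversely, consider a cut with at most $3k$ arcs, which cannot sever any link. The paths $J_n$ and $J_0$ force it to contain whole bundles $U_p$ and $V_q$. If it contains a third bundle, it has $3k$ arcs. Otherwise $J_q$ forces $p\le q$. The copy $G'_p$ can then be reached at cost $n+1$ through the bypass to $x_p$, so the cut needs $k$ further arcs in that copy.

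Thus $G$ has minimum cut size $3k$, and the critical arcs of all $n$ copies remain critical. The longest path grows by at most $2n$ arcs. Start from a single arc with cost and threshold zero, and iterate $j$ times. The result has minimum cut size $3^j$, at least $n^j$ critical arcs, and $L\le2nj+1$.

With $K=3^j-1$, the value $v(w)$ is at most the threshold. If $e$ lies in a minimum cut $C$, then every short path avoiding $C\setminus\{e\}\in\mathcal B$ uses $e$. Every certificate therefore contains all critical arcs, and $\kappa\ge n^j$. ■
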